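\documentclass[a4paper,11pt]{article}

\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\def\e{{\mathbf{e}}}
\def\h{{\mathbf{h}}}
\def\q{{\mathbf{q}}}
\def\u{{\mathbf{u}}}
\def\v{{\mathbf{v}}}
\def\w{{\mathbf{w}}}
\def\x{{\mathbf{x}}}
\def\y{{\mathbf{y}}}
\def\z{{\mathbf{z}}}
\def\A{{\mathbf{A}}}
\def\B{{\mathbf{B}}}
\def\D{{\mathbf{D}}}
\def\I{{\mathbf{I}}}
\def\M{{\mathbf{M}}}
\def\P{{\mathbf{P}}}
\def\Q{{\mathbf{Q}}}
\def\V{{\mathbf{V}}}
\def\X{{\mathbf{X}}}
\def\Y{{\mathbf{Y}}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\norm}[1]{\Vert #1\Vert}

\title{A Short Regret Analysis of Nonconvex Online Gradient Ascent for Online PCA}
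\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonconvex online gradient ascent, also known as Oja's algorithm, performs Online Principal Component Analysis with linear memory and linear time per data point. Garber (2018) proved that on i.i.d.\ data with an eigengap and bounded adversarial perturbations, a warm-started run has $\tilde{O}(\sqrt{N})$ regret, and poly-logarithmic regret if it is regularized. His proof compares the algorithm with projected gradient ascent on a semidefinite relaxation.

We derive both theorems from two short deterministic lemmas and a standard concentration bound, with no relaxation and no eigenvector perturbation theory. The first lemma keeps the iterates in a fixed cone. The second rescales them to a cross-section of this cone, where one algebraic identity makes the regret telescope. The argument also tolerates larger perturbations, accepts any initial vector within $45^{\circ}$ of the principal component, and improves the dependence on the eigengap.
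\end{abstract}

\section{Introduction}

Principal Component Analysis (PCA) is a basic example of a nonconvex problem which gradient methods solve to global optimality, both offline and from a stream of i.i.d.\ samples. Their behavior is less clear when an adversary has a hand in the stream. In \textit{Online PCA} \cite{WK08}, a learner commits to a unit vector before each data point $\x_i\in\reals^d$ arrives, and earns the squared inner product of the two. If $\hat{\w}_1,\dots,\hat{\w}_N$ are its predictions, then its loss relative to the best fixed direction is
\[
\textrm{regret} := \lambda_1\Big(\sum_{i=1}^N\x_i\x_i^{\top}\Big)-\sum_{i=1}^N(\hat{\w}_i^{\top}\x_i)^2,
\]
where $\lambda_1(\cdot)\geq\lambda_2(\cdot)\geq\dots$ are the eigenvalues of a symmetric matrix.

Garber \cite{G19} bounded the regret of nonconvex online gradient ascent (Oja's algorithm \cite{Oja82}) in the \textit{adversarially-perturbed spiked-covariance model}, where each data point is an i.i.d.\ sample plus a bounded adversarial vector. The algorithm stores a single vector, but its analysis takes place among $d\times d$ matrices. It shows that certain projections onto the spectrahedron have rank one, and that the algorithm approximates them well. This suggests the question:
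\begin{center}
\textit{Can the regret be read off directly from the vector update?}
\end{center}

We show that it can. Subtracting a multiple of the identity from the payoff matrix of a round does not change the regret. For a suitable multiple, the shifted matrix is negative definite on the hyperplane orthogonal to the principal component, and it also gives the direction in which a rescaled copy of the iterate moves. These two facts reduce the analysis to the usual telescoping sum. Both main theorems of \cite{G19} follow, for the same algorithm and learning rates, under weaker hypotheses.

\subsection{Related work}

The closest work is \cite{G19}, which contains the only earlier proof of these theorems that we know of. We take from it the model, the algorithm, the use of matrix concentration on blocks of data, and the plan of confining the iterates to a neighborhood of the principal component. The proofs differ in three ways. First, we have no auxiliary algorithm, hence no projection whose rank must be controlled and no approximation error to track. Second, our neighborhood is the same cone for all parameter values, and it is invariant under every positive learning rate. Third, the six deterministic lemmas of \cite{G19}, which use the inequalities of Ky Fan and Weyl, the Davis--Kahan theorem and a convergence rate for the power method, are replaced by two, whose main tools are the triangle inequality and $\log s\leq s-1$.

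Other regret bounds for Oja's algorithm assume i.i.d.\ payoff matrices \cite{AL17} or a common eigenvector \cite{G25}, and Online PCA with randomly ordered data is studied in \cite{GKL20}. For general oblivious sequences, Zheng \cite{Zheng26} recently showed that every deterministic constant learning rate can suffer linear regret, while Buzaglo, Garber, Hazan and Shamir \cite{BGHS26} obtained nearly optimal expected regret from a random, heavy-tailed learning rate, using complex analysis. The latter result needs no eigengap, but it covers neither the deterministic learning rates nor the poly-logarithmic bound considered here.

Several of our ingredients are borrowed. The invariance of the cone is the tangent estimate behind the noisy power method of Hardt and Price \cite{HP14}, and finding a leading eigenvector in an invariant cone is the classical Perron--Frobenius argument. Dividing the iterate by its leading coordinate is familiar from stochastic PCA \cite{LWLZ18}. The logarithmic term of our potential corresponds to the log-norm potential of \cite{AL17,G25}, and the final summation is that of online gradient descent \cite{Z03,HAK07}. What we add is the potential \eqref{eq:phi} and its use through the identity \eqref{eq:identity}.

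\section{Assumptions and Results}

We describe the model and the algorithm, state the two regret bounds, and check that they contain those of \cite{G19}. Throughout, $d\geq2$, and $\norm{\cdot}$ is the Euclidean norm of a vector or the spectral norm of a matrix.

\subsection{Adversarially-Perturbed Spiked-Covariance Model}

\begin{assumption}\label{ass:model}
For every $i\in[N]$ we have $\x_i=\q_i+\v_i$, where $\q_i$ is drawn from a fixed distribution $\mD$, independently of $\q_1,\dots,\q_{i-1},\v_1,\dots,\v_i$. Moreover:
\begin{enumerate}
\item $\norm{\v_i}\leq V$ and $\norm{\q_i}\leq R$;
\item $\E_{\q\sim\mD}[\q]=\mathbf{0}$;
\item the eigengap $\delta:=\lambda_1(\Q)-\lambda_2(\Q)$ of $\Q:=\E_{\q\sim\mD}[\q\q^{\top}]$ is positive and satisfies $\delta\geq2V^2$.
\end{enumerate}
\end{assumption}

We write $\lambda:=\lambda_1(\Q)$ and let $\x$ be a unit leading eigenvector of $\Q$. Observe that $2V^2\leq\delta\leq\lambda\leq R^2$.

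The adversary may thus react to the entire past, but not to the current sample. This restriction is implicit in \cite{G19}, where the concentration step treats the terms $\q_i\v_i^{\top}$ as having mean zero.\footnote{It cannot be dropped. Let $\mD$ be uniform on $\{\pm6\e_1,\pm3\e_2\}$ and let $V=2$, which meets the gap condition of \cite{G19}. An adversary who sees $\q_i$ can turn these points into $\pm4\e_1,\pm5\e_2$. Started at $\x=\e_1$, the algorithm never moves, and its regret is linear.}

\subsection{Algorithm and Convergence Results}

The stream is cut into $T=\lfloor N/\ell\rfloor$ consecutive blocks of length $\ell$, and $\X_t$ denotes the sum of $\x_i\x_i^{\top}$ over the $t$th block. Algorithm \ref{alg:oga} is the algorithm of \cite{G19}. It needs only the product $\X_t\w_t$, which is accumulated in $O(d)$ time per point and $O(d)$ memory. On leftover points, if any, it predicts $\w_{T+1}$.

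\begin{algorithm}[H]
\caption{Nonconvex Online Gradient Ascent}
\label{alg:oga}
\begin{algorithmic}[1]
\STATE input: unit vector $\w_1$, learning rates $\eta_t>0$, regularization parameter $\alpha\geq0$
\FOR{$t=1,\dots,T$}
\STATE predict $\w_t$ on every point of block $t$
\STATE $\displaystyle\w_{t+1}\gets\frac{(1-\eta_t\alpha)\w_t+\eta_t\X_t\w_t}{\norm{(1-\eta_t\alpha)\w_t+\eta_t\X_t\w_t}}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Fix a failure probability $p\in(0,1)$ and put
\[
L:=\log\frac{dN}{p},\qquad
\ell_0:=\Big\lceil10368\,\frac{R^4}{\delta^2}\log\frac{2dN}{p}\Big\rceil=O\Big(\frac{R^4L}{\delta^2}\Big),\qquad
G:=\ell(R+V)^2.
\]

\begin{theorem}[constant learning rate]\label{thm:main}
Suppose that Assumption \ref{ass:model} holds, that $\ell_0\leq\ell\leq N$, and that $(\w_1^{\top}\x)^2\geq1/2$. With probability at least $1-p$, Algorithm \ref{alg:oga} with $\alpha=0$ and $\eta_t=1/(G\sqrt{T})$ has regret at most $23(R+V)^2\sqrt{N\ell}$. For $\ell=\ell_0$ this is
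\[
O\Big(\frac{R^4}{\delta}\sqrt{NL}\Big).
\]
\end{theorem}

\begin{theorem}[with regularization]\label{thm:log}
Under the same hypotheses, let $0<\alpha\leq\ell\delta/6$ and $T_0\geq\alpha$. With probability at least $1-p$, Algorithm \ref{alg:oga} with $\eta_t=1/(\alpha t+T_0)$ has regret at most $2T_0+21G^2(1+\log N)/\alpha$. For $\ell=\ell_0$ and $T_0=\alpha=\ell\delta/6$ this is
\[
O\Big(\frac{R^8}{\delta^3}\,L\log N\Big).
\]
\end{theorem}

\paragraph{Connection with the statements in \cite{G19}:} we use the numbering of the arXiv version. Let $\Gamma:=\delta^2-V^2(2\lambda+V^2)$ and $\Gamma':=\delta^2-V^2(\lambda+V^2)$. The gap condition of \cite{G19} is $\Gamma>0$, which gives $\delta^2>2\lambda V^2\geq2\delta V^2$, and hence $\delta>2V^2$. Its two warm-start conditions have the form $(\w_1^{\top}\x)^2\geq1-c\,\frac{\delta-V^2}{2\lambda}$ with $0<c<1$, and so imply $(\w_1^{\top}\x)^2\geq1/2$. Also, $\ell_0\leq N$ for all large $N$. Our hypotheses therefore hold with $\ell=\ell_0$. Since $0<\Gamma\leq\Gamma'\leq\delta^2\leq\lambda\delta$, we have
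\[
1/\delta\leq\lambda/\Gamma'\leq\lambda/\Gamma.
\]
It follows that $\ell_0$ is both $O(R^4\lambda^2L/\Gamma^2)$ and $O(R^4\lambda^2L/\Gamma'^2)$, as the two theorems there require, and that Theorem \ref{thm:main} gives the bound $O(\lambda R^4\sqrt{NL}/\Gamma')$ of \cite[Theorem 1]{G19}. Finally, the choice $\alpha=\ell\Gamma/(10(\delta+V^2))$ made in \cite{G19} is at most $\ell\delta/10$. With this $\alpha$ and any $T_0\in[\alpha,G^2/\alpha]$, Theorem \ref{thm:log} gives
\[
O\Big(\frac{R^8(\delta+V^2)}{\delta^2\,\Gamma}\,L\log N\Big)
=O\Big(\frac{R^8(\delta+V^2)\lambda^2}{\Gamma^3}\,L\log N\Big),
\]
which is the bound of \cite[Theorem 2]{G19}.

\section{Analysis}

The proof has three steps.
\begin{enumerate}
\item If all the matrices $\X_t$ are close to one matrix with an eigengap, then they preserve the $45^{\circ}$ cone around its leading eigenvector. This cone contains both the iterates and the best vector in hindsight.
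\item On the cross-section of the cone through that best vector, the regret of each round is paid for by the decrease of an explicit potential.
\item Under Assumption \ref{ass:model}, the required closeness holds with high probability.
\end{enumerate}

The first two steps are deterministic. Let $\A\succeq0$ have unit leading eigenvector $\x$ and eigengap $\gamma:=\lambda_1(\A)-\lambda_2(\A)>0$, and suppose that
\begin{equation}\label{eq:close}
0\preceq\X_t\preceq G\I\quad\textrm{and}\quad\norm{\X_t-\A}\leq\gamma/3\qquad\textrm{for all }t\in[T].
\end{equation}
Let $m:=(\lambda_1(\A)+\lambda_2(\A))/2>0$ be the midpoint of the gap, let $\P:=\I-\x\x^{\top}$, and define the closed convex cone
\[
\mK:=\{\w:\ \norm{\P\w}\leq\x^{\top}\w\}=\{\w:\ \norm{\w}\leq\sqrt2\,\x^{\top}\w\}.
\]
We study the iteration
\begin{equation}\label{eq:oja}
\w_{t+1}=\frac{(\I+\mu_t\X_t)\w_t}{\norm{(\I+\mu_t\X_t)\w_t}},\qquad\mu_t>0,
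\end{equation}
started from a unit vector $\w_1\in\mK$.

\begin{lemma}[invariant cone]\label{lem:cone}
Under \eqref{eq:close}, for all $t\in[T]$ and $\w\in\mK$,
\begin{equation}\label{eq:cone}
\norm{\P\X_t\w}\leq m\,\x^{\top}\w\leq\x^{\top}\X_t\w.
\end{equation}
Consequently, $\mK$ contains all iterates of \eqref{eq:oja}, as well as a unit leading eigenvector $\u$ of $\M:=\sum_{t=1}^T\X_t$.
\end{lemma}

\begin{proof}
We have $\norm{\P\A\w}\leq\lambda_2(\A)\,\x^{\top}\w$ and $\x^{\top}\A\w=\lambda_1(\A)\,\x^{\top}\w$. Replacing $\A$ by $\X_t$ changes each left-hand side by at most $\frac{\gamma}{3}\norm{\w}\leq\frac{\gamma}{2}\x^{\top}\w$, which gives \eqref{eq:cone}.

Thus $\X_t$ maps $\mK$ into itself. Since $\mK$ is a convex cone, so do $\I+\mu_t\X_t$ and $\M$. The former keeps the iterates in $\mK$. For the latter, note that $\M\succeq0$ and that $\M\neq0$ by \eqref{eq:cone}. As $\mK$ has nonempty interior, some $\w\in\mK$ has a nonzero projection onto the leading eigenspace of $\M$. This projection equals $\lim_{n\to\infty}(\M/\lambda_1(\M))^n\w$, so it lies in $\mK$, and we normalize it to get $\u$.
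\end{proof}

\begin{lemma}[regret inside the cone]\label{lem:regret}
Suppose that \eqref{eq:close} holds and that $1/\mu_t-1/\mu_{t-1}\leq\gamma/6$ for $2\leq t\leq T$. Then the iterates of \eqref{eq:oja} satisfy
\[
\lambda_1\Big(\sum_{t=1}^T\X_t\Big)-\sum_{t=1}^T\w_t^{\top}\X_t\w_t\leq\frac{2}{\mu_1}+20G^2\sum_{t=1}^T\mu_t.
\]
\end{lemma}

\begin{proof}
Take $\u\in\mK$ from Lemma \ref{lem:cone}, and rescale each iterate so that it agrees with $\u$ in the direction $\x$:
\[
\y_t:=\frac{\x^{\top}\u}{\x^{\top}\w_t}\,\w_t\in\mK,\qquad\z_t:=\y_t-\u\perp\x.
\]
Since $\x^{\top}\y_t=\x^{\top}\u\in[1/\sqrt2,1]$, we have $1/\sqrt2\leq\norm{\y_t}\leq\sqrt2$. Also, $\norm{\z_t}\leq\norm{\P\y_t}+\norm{\P\u}\leq\x^{\top}\u+\norm{\P\u}\leq\sqrt2$.

\medskip\noindent\textit{The potential.} Let
\begin{equation}\label{eq:phi}
\Phi(\y):=\frac12\Big(\norm{\y-2\u}^2-1+\log\norm{\y}^2\Big),\qquad
\nabla\Phi(\y)=\y-2\u+\frac{\y}{\norm{\y}^2},
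\end{equation}
and write $\Phi_t:=\Phi(\y_t)$. Then $2\Phi_t=a-1+\log b$, where $a=\norm{\z_t-\u}^2$ and $b=\norm{\z_t+\u}^2$. Here $a+b-2=2\norm{\z_t}^2$, and $ab=(1+\norm{\z_t}^2)^2-4(\u^{\top}\z_t)^2\geq1$ because $(\u^{\top}\z_t)^2\leq\norm{\P\u}^2\norm{\z_t}^2\leq\norm{\z_t}^2/2$. The inequality $\log s\leq s-1$ gives $\log(ab)\leq2\Phi_t\leq a+b-2$, and therefore
\begin{equation}\label{eq:range}
0\leq\Phi_t\leq\norm{\z_t}^2\leq2.
\end{equation}

\noindent\textit{One round.} Fix $t$ and drop it from $\X_t,\w_t,\y_t,\z_t,\mu_t$. Put
\[
g:=\frac{\x^{\top}\X\y}{\x^{\top}\y},\qquad\B:=\X-g\I.
\]
By \eqref{eq:cone} and $\y\in\mK$ we have $m\leq g\leq\sqrt2G$, and so $\norm{\B}\leq\sqrt2G$. Since $\u$ and $\w=\y/\norm{\y}$ are unit vectors, expanding $\z^{\top}\B\z=(\y-\u)^{\top}\B(\y-\u)$ yields the identity
\begin{equation}\label{eq:identity}
\u^{\top}\X\u-\w^{\top}\X\w
\;=\;\u^{\top}\B\u-\frac{\y^{\top}\B\y}{\norm{\y}^2}
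\;=\;\z^{\top}\B\z-\nabla\Phi(\y)^{\top}\B\y.
\end{equation}
For the first term on the right, $\z\perp\x$, \eqref{eq:close} and \eqref{eq:range} give
\begin{equation}\label{eq:first}
\z^{\top}\B\z\leq\Big(\lambda_2(\A)+\frac{\gamma}{3}-m\Big)\norm{\z}^2=-\frac{\gamma}{6}\norm{\z}^2\leq-\frac{\gamma}{6}\Phi_t.
\end{equation}
For the second term, note that $\y_{t+1}$ is the multiple of $\y+\mu\X\y$ which has the same $\x$-component as $\y$, namely $(\y+\mu\X\y)/(1+\mu g)$. The step $\h:=\y_{t+1}-\y$ thus satisfies
\[
\B\y=\Big(\frac1\mu+g\Big)\h,\qquad\norm{\h}\leq\mu\norm{\B\y}\leq2\mu G.
\]
Expanding the square in \eqref{eq:phi} and using $\log s\leq s-1$ with $s=\norm{\y+\h}^2/\norm{\y}^2$, we get
\[
\Phi_{t+1}-\Phi_t\leq\nabla\Phi(\y)^{\top}\h+\frac{1+\norm{\y}^{-2}}{2}\norm{\h}^2\leq\nabla\Phi(\y)^{\top}\h+6\mu^2G^2.
\]
Moreover, $g\norm{\nabla\Phi(\y)}\norm{\h}\leq\sqrt2G\cdot(2+2\sqrt2)\cdot2\mu G\leq14\mu G^2$. Hence
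\begin{equation}\label{eq:second}
-\nabla\Phi(\y)^{\top}\B\y=-\Big(\frac1\mu+g\Big)\nabla\Phi(\y)^{\top}\h\leq\frac{\Phi_t-\Phi_{t+1}}{\mu}+20\mu G^2.
\end{equation}

\noindent\textit{Summation.} Substituting \eqref{eq:first} and \eqref{eq:second} into \eqref{eq:identity} gives
\[
\u^{\top}\X_t\u-\w_t^{\top}\X_t\w_t\leq\Big(\frac1{\mu_t}-\frac{\gamma}{6}\Big)\Phi_t-\frac{\Phi_{t+1}}{\mu_t}+20\mu_tG^2.
\]
In the sum over $t$, the coefficients of $\Phi_2,\dots,\Phi_{T+1}$ are nonpositive, and that of $\Phi_1$ is at most $1/\mu_1$. The claim follows from \eqref{eq:range}.
\end{proof}

\subsection{Convergence of Algorithm \ref{alg:oga}}

It remains to verify \eqref{eq:close}. We use one outside result, the Matrix Azuma inequality \cite[Theorem 7.1]{Tropp12}, in its two-sided form: if $\Y_1,\dots,\Y_{\ell}$ is a martingale difference sequence of symmetric $d\times d$ matrices with $\norm{\Y_i}\leq\beta$ almost surely, then
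\[
\Pr\Big(\big\Vert{\textstyle\sum_{i}\Y_i}\big\Vert\geq s\Big)\leq2d\exp\Big(-\frac{s^2}{8\ell\beta^2}\Big)\qquad\textrm{for all }s\geq0.
\]

\begin{lemma}[concentration]\label{lem:conc}
Under Assumption \ref{ass:model}, if $\ell\geq\ell_0$, then with probability at least $1-p$ condition \eqref{eq:close} holds for $\A=\ell(\Q+\frac{\delta}{4}\I)$, whose leading eigenvector is $\x$ and whose eigengap is $\gamma=\ell\delta$.
\end{lemma}

\begin{proof}
The bound $0\preceq\X_t\preceq G\I$ always holds. With sums taken over block $t$, write $\X_t=\ell\Q+\V_t+\D_t$, where
\[
\V_t:=\sum_i\v_i\v_i^{\top},\qquad
\D_t:=\sum_i\big(\q_i\q_i^{\top}-\Q+\q_i\v_i^{\top}+\v_i\q_i^{\top}\big).
\]
Since $V^2\leq\delta/2$, we have $0\preceq\V_t\preceq\frac{\gamma}{2}\I$, and so $\norm{\X_t-\A}\leq\norm{\V_t-\frac{\gamma}{4}\I}+\norm{\D_t}\leq\frac{\gamma}{4}+\norm{\D_t}$. The $i$th summand of $\D_t$ has mean zero given $\q_1,\dots,\q_{i-1},\v_1,\dots,\v_i$, and its norm is at most $R^2+2RV\leq3R^2$. Therefore
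\[
\Pr\Big(\norm{\D_t}\geq\frac{\gamma}{12}\Big)\leq2d\exp\Big(-\frac{\ell\delta^2}{10368R^4}\Big)\leq\frac{p}{N},
\]
and we take a union bound over the $T\leq N$ blocks.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:log}]
We work on the event of Lemma \ref{lem:conc}. Negating $\w_1$ changes no payoff, so we may assume that $\w_1\in\mK$. In both theorems $\eta_t\alpha<1$, and dividing the update by $1-\eta_t\alpha$ shows that Algorithm \ref{alg:oga} is the iteration \eqref{eq:oja} with $1/\mu_t=1/\eta_t-\alpha$. The fewer than $\ell$ leftover points add at most $G$ to the regret.

In Theorem \ref{thm:main}, $\mu_t=1/(G\sqrt{T})$ is constant, and Lemma \ref{lem:regret} gives
\[
\textrm{regret}\leq2G\sqrt{T}+20G\sqrt{T}+G\leq23(R+V)^2\sqrt{N\ell}.
\]
In Theorem \ref{thm:log}, $1/\mu_t=\alpha(t-1)+T_0$ grows by $\alpha\leq\gamma/6$ per round, and $\mu_t\leq1/(\alpha t)$. Lemma \ref{lem:regret} and $\alpha\leq G$ give
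\[
\textrm{regret}\leq2T_0+\frac{20G^2}{\alpha}(1+\log T)+G\leq2T_0+\frac{21G^2}{\alpha}(1+\log N).\qedhere
\]
\end{proof}

\section{Discussion}

Randomness enters the proof only through condition \eqref{eq:close}. Lemma \ref{lem:regret} therefore applies to any sequence of positive semidefinite payoff matrices, even an adaptive one, which stays within a third of the eigengap of a fixed positive semidefinite matrix. The proof also shows that the regularizer only reparametrizes the learning rate. The fast rate comes from the negative term \eqref{eq:first}, which the eigengap supplies with or without regularization.

We have not optimized the constants, and we do not know the largest ratio $V^2/\delta$ for which the algorithm has sublinear regret. It would also be interesting to extend the identity \eqref{eq:identity} to several principal components, and to handle blocks of length one, for which the cone need not be invariant.

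\end{document}
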